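# TRIANGULAR AND/OR NETWORKS OF DEPTH $d$ STORE $\Theta(d^{3/2})$ BITS

Claude

*Autonomous unpublished manuscript*

## Abstract

J.S. Judd proposed the triangular architecture as a test case for the effect of depth on the loading problem, and J. Šíma proved that loading it with OR and NAND nodes is NP-complete. His reduction keeps the whole truth assignment in the first layer. We ask how much can be stored in all $d(d+1)/2$ nodes of a triangle of depth $d$. For AND and OR nodes we prove that the Vapnik-Chervonenkis dimension is $\Theta(d^{3/2})$. With these nodes a task $T$ can be loaded, whenever this is possible, in time $2^{O(d^{3/2})}|T|$, and under the Exponential Time Hypothesis the order of the exponent is optimal. We also find the order of the dimension for every non-empty subset of $\{0,1,\mathrm{AND},\mathrm{OR},\mathrm{NAND},\mathrm{NOR}\}$. It is bounded, or of order $\log d$, $d$, $d^{3/2}$ or $d^2$.

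## 1. The Role of Depth in the Loading Problem

To load a network is to choose its node functions so that it reproduces a given list of examples. Judd (1990) proved this problem NP-complete for general architectures, already with AND and OR nodes. To isolate the effect of depth he singled out a regular triangle of two-input nodes. Šíma (1994) proved that loading the triangle is NP-complete for those subsets of $\{0,1,\mathrm{AND},\mathrm{OR},\mathrm{NAND},\mathrm{NOR}\}$ which contain $\{\mathrm{OR},\mathrm{NAND}\}$ or $\{\mathrm{AND},\mathrm{NOR}\}$. Windisch (2005) proved NP-completeness for pyramidal architectures.

These results do not measure what the deep layers contribute. In Šíma's reduction every variable is represented by a first-layer node, and the other layers can be fixed in advance. A triangle of depth $d$ thus holds a formula with $O(d)$ variables, while exhaustive search has $2^{\Theta(d^2)}$ configurations to examine. It is natural to ask how many independent bits the triangle can really hold, and whether this number governs the cost of loading.

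The usual measure is the Vapnik-Chervonenkis dimension, which also controls the number of examples needed for generalization (Blumer, et al. 1989). For threshold networks with $W$ weights its largest value is of order $W\log W$ (Baum and Haussler 1989; Maass 1994), so one might expect it to follow the number of nodes. For Šíma's node function sets we show that it does. For Judd's set $\{\mathrm{AND},\mathrm{OR}\}$ it is of order $d^{3/2}$. We obtain a loading algorithm with this exponent, and a deterministic reduction which places a formula of size $\Theta(d^{3/2})$ in an AND/OR triangle of depth $d$. The exponent of loading for Šíma's own sets is not determined here.

An AND/OR triangle is a planar monotone circuit. The functions computable by such circuits were studied by McColl (1985) and by Beynon and Buckle (1987), but we know of no earlier determination of their number at a given depth. Several of our tools are old. Following intervals of ones through the layers goes back to Goldschlager (1980) and to Dymond and Cook (1989). Viewing their ends as annihilating particles is standard for the voter model (Griffeath 1979). Lemma 2 adapts the familiar uniqueness argument for stable matchings with globally ranked pairs (see Abraham, et al. 2008). The new steps are a bound on the number of orders in which the particles can meet in a limited time, and a construction which attains it.

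## 2. The Capacity Problem for Triangular Architectures

The **triangular architecture** of depth $d$ consists of the integer points $(p,t)$ with
$$0\le t\le d,\qquad |p|\le d-t,\qquad p+t\equiv d \pmod 2 .$$
The $d+1$ points of layer $t=0$ are the inputs. Every other point is a node, which reads its **children** $(p-1,t-1)$ and $(p+1,t-1)$. The output is $(0,d)$.

A **configuration** over a **node function set** $\mathcal F$ assigns a two-input Boolean function from $\mathcal F$ to each node. A **task** $T$ is a non-empty list of items, each consisting of a **stimulus** in $\{0,1\}^{d+1}$ and a **response** bit. A configuration **performs** $T$ if it maps every stimulus to its response. The **loading problem** asks whether such a configuration exists for a given $(d,T)$. The **capacity** $\mathrm{cap}_{\mathcal F}(d)$, or Vapnik-Chervonenkis dimension, is the largest size of a set of stimuli on which every choice of responses can be performed.

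We work mainly with
$$\mathcal M=\{\mathrm{AND},\mathrm{OR},\mathrm{LEFT},\mathrm{RIGHT}\},$$
where $\mathrm{LEFT}(x,y)=x$ and $\mathrm{RIGHT}(x,y)=y$. These are the four functions with $g(0,0)=0$ and $g(1,1)=1$. To avoid boundary cases we extend each layer to an infinite row, with arbitrary functions from $\mathcal M$ at the new nodes, and we extend a stimulus by repeating its two end bits. The output is unaffected. We also speak of layer $t$ as time $t$.

A **gap** of layer $t$ is the position $q$ between two neighbouring points $(q-1,t)$ and $(q+1,t)$. It contains a **wall** if their values differ. There are two **kinds** of walls, **ascents** (01) and **descents** (10). We say that the wall steps to $q+1$ if the node $(q,t+1)$ takes the value of its left child, and to $q-1$ otherwise. Thus AND sends ascents right and descents left, OR does the opposite, LEFT sends both kinds right, and RIGHT sends both kinds left.

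Starting from one of the $d$ gaps between the inputs and following this rule for a fixed kind, we obtain a **track**. The $2d$ tracks depend only on the configuration. We identify a wall of a stimulus with its track. Let $\tau(U,V)$ be the first time at which the tracks $U,V$ occupy the same gap, or $\infty$ if they never do.

The distance between two tracks is even and changes by at most 2 in a step, so tracks cannot pass each other without meeting. Tracks of the same kind stay together once they meet, and therefore keep their order. In particular, if $V,V'$ have the same kind and $V$ starts between $U$ and $V'$, then
$$\tau(U,V)\le\tau(U,V'). \tag{1}$$

**Lemma 1**

*In a configuration over $\mathcal M$ the walls of a stimulus follow their tracks. Two walls which arrive in the same gap are of opposite kinds and vanish. No wall appears or vanishes in any other way.*

Proof:

Let $b$ be the value at $(q,t)$. The value at $(q-1,t+1)$ differs from $b$ exactly when a wall steps from $q-1$ to $q$. The value at $(q+1,t+1)$ differs from $b$ exactly when a wall steps from $q+1$ to $q$. So the gap $q$ of layer $t+1$ contains a wall iff exactly one wall arrives, and its kind is then preserved. Two arriving walls are consecutive, hence of opposite kinds. □

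For example, the first-layer functions AND, AND, OR turn the stimulus 0101 into 001. The first ascent and the descent step towards each other and vanish, and the second ascent steps left.

The pairs of walls which vanish together form the **matching** of the stimulus. A matched pair vanishes at its time $\tau$. Moreover:

$(*)$ If two walls of the stimulus have finite $\tau$ and are not matched to each other, then one of them belongs to a matched pair with strictly smaller $\tau$.

## 3. The Number of Functions of Monotone Triangles

In this section we follow the tracks up to some time $h$. A **ranking** of a track $U$ is a list of all tracks of the other kind which meet $U$, in an order of nondecreasing $\tau$.

**Lemma 2**

*Suppose that in two configurations over $\mathcal M$ every track has the same position at time $h$ and admits a common ranking. Then the configurations compute the same map from stimuli to layer $h$.*

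Proof:

Let $\tau,\tau'$ be the meeting times in the two configurations, and let $\mu,\mu'$ be the matchings of a stimulus. By Lemma 1 it suffices to prove $\mu=\mu'$. Since the rankings are common, every pair in $\mu\cup\mu'$ has finite $\tau$ and finite $\tau'$. Suppose that $\mu\ne\mu'$, and let $t$ be the least value of $\tau$ on their symmetric difference.

No pair of $\mu'\setminus\mu$ attains $t$. Indeed, by $(*)$ it shares a wall with a pair of $\mu$ having smaller $\tau$, and that pair cannot be in $\mu'$.

So $t$ is attained by some $\{U,V\}\in\mu\setminus\mu'$. By $(*)$ in the second configuration we may assume that $\{U,V'\}\in\mu'$ with $\tau'(U,V')<\tau'(U,V)$. Then $V'$ precedes $V$ in the common ranking of $U$, so $\tau(U,V')\le t$. Thus $\{U,V'\}\in\mu'\setminus\mu$ attains $t$, a contradiction. □

A ranking interleaves the tracks met on the left with those met on the right, so the rankings might seem to need $d^2$ bits. But in order to change sides a track must recross everything it has already met, and this takes time.

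**Lemma 3**

*Configurations over $\mathcal M$ compute at most $e^{10d\sqrt{h+1}}(d+h)^{O(d)}$ different maps from stimuli to layer $h\ge1$.*

Proof:

We count the possible rankings and final positions of the ascent tracks. The descent tracks are treated in the same way, and Lemma 2 then applies.

Call a pair (gap, time) a break point if an ascent track starts there or if ascent tracks enter it from both sides. There are fewer than $2d$ break points. A **segment** starts at a break point and follows the track up to, but not including, the next break point, or up to time $h$ if there is none. Segments are disjoint, and every ascent track is a concatenation of whole segments.

Let $D_1,\dots,D_d$ be the descent tracks from left to right. Fix a segment $S$ and suppose that $k$ of them are strictly left of $S$ when it starts. List the descents which meet $S$ by the time of their first meeting with $S$. Break ties by putting those with index at most $k$ first, and within each side by moving away from $S$. Since descents keep their order, the list interleaves an initial part of $D_k,D_{k-1},\dots$ with an initial part of $D_{k+1},D_{k+2},\dots$.

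Call $r$ a **turn** of $S$ if the entries $r$ and $r+1$ come from different sides. Let $s_r$ be the time of entry $r$. At a turn these two entries have the extreme indices among the first $r+1$ entries. Each of those $r+1$ descents is therefore weakly on one side of $S$ at time $s_r$ and weakly on the other side at time $s_{r+1}$. Hence each meets $S$ during $[s_r,s_{r+1}]$.

A time $t$ lies in at most three such intervals. At most one has $s_r<t$, at most one has $s_{r+1}>t$, and by the rule for ties at most one has $s_r=s_{r+1}=t$. At a given time a descent lies on at most one segment. Consequently
$$\sum_S\ \sum_{r\text{ a turn of }S} r\ \le\ 3d(h+1).$$
Number the segments by integers up to $2d$, beginning with those that start at time 0. For every $\lambda>0$, the number of sets of pairs $(S,r)$ satisfying this inequality is at most
$$e^{3\lambda d(h+1)}\prod_{r\ge1}\left(1+e^{-\lambda r}\right)^{2d}\le\exp\left(3\lambda d(h+1)+\frac{2d}{\lambda}\right).$$
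For $\lambda=1/\sqrt{h+1}$ this is $e^{5d\sqrt{h+1}}$.

For each segment we also record $k$, the length of its list, the side of the first entry, and the next segment or the final position. This leaves $(d+h)^{O(d)}$ possibilities. Together with the turns, these data determine all the lists. A ranking of a track is obtained by concatenating the lists of its segments and deleting repetitions. □

**Theorem 1**

*Let the functions in $\mathcal F$ be all nondecreasing or all nonincreasing. Then the triangle of depth $d$ computes at most $2^{O(d^{3/2})}$ functions over $\mathcal F$, so $\mathrm{cap}_{\mathcal F}(d)=O(d^{3/2})$. In time $2^{O(d^{3/2})}|T|$ one can find a configuration performing $T$ or decide that there is none.*

Proof:

Complementing the values in all odd layers turns nonincreasing node functions into nondecreasing ones. For counting we may thus assume $\mathcal F\subseteq\mathcal M\cup\{0,1\}$.

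Call a node fixed if its value does not depend on the stimulus. A node which is not fixed but has a fixed child equals its other child, so we may give it LEFT or RIGHT. After this change we may put any function from $\mathcal M$ at the fixed nodes without affecting the others. Hence the map from stimuli to a layer of the triangle is a map over $\mathcal M$ with some coordinates replaced by constants. By Lemma 3 each layer admits at most $2^{O(d^{3/2})}$ such maps.

The algorithm proceeds through the layers. For each map attainable over $\mathcal F$ it keeps the truth table, which has $2^{d+1}$ rows, and one partial configuration. It extends each of these by one layer in all of the at most $6^d$ ways, and removes duplicate tables by sorting. Finally it compares the tables of layer $d$ with $T$. □

## 4. The Construction of a Memory

We now prescribe tracks in order to store bits. The four functions in $\mathcal M$ steer the two kinds independently. So any family of walks starting in layer 0 can be realized as initial parts of tracks, provided that walks of the same kind in the same gap at the same time never prescribe different next steps.

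Let the depth be even. Call the gap $2c+1$ of an even layer **cell** $c$, and call two layers a **tick**. In a tick a walk moves one cell left, moves one cell right, or stays, which means a step right followed by a step left. Two walks in different cells meet during a tick iff they end in the same cell or exchange cells. A prescription is realizable if walks of the same kind never exchange cells and remain together once they share a cell.

Fix $m\ge1$. A **block** occupies consecutive cells, numbered locally from $-4m$ to $5m+1$. It contains:

- a **left post** in each of the cells $-4m,\dots,0$;
- a **right post** in each of the cells $2m+1,\dots,5m+1$;
- a **runner** $N_j$ in cell $2j$, for $j=1,\dots,m$.

The posts are walks of one kind and the runners are walks of the other kind. The posts in cells $-4m$ and $5m+1$ are the **end posts**. Each block stores its own $m^2$ bits $b(r,j)$, where $1\le r,j\le m$.

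We place three **zones** side by side. Each consists of disjoint blocks numbered $a=-4m,\dots,4m$ from left to right. The posts are ascents in the first and third zones, and descents in the second. The left posts of block $a$ have **level** $2a$ and its right posts have level $2a+1$. The walks go through three phases.

**I)** The posts stay. In every block the runners carry out rounds $r=1,\dots,m$. In round $r$ they all move $2m+2r-1$ cells left. During the next two ticks $N_j$ goes one cell further left and back if $b(r,j)=1$, and stays otherwise. Then all runners return to their starting cells, move $2m+r$ cells right, and return again. After the last round they gather in cell 2 and travel together to cell $1-4m$, then to cell $5m+1$, and then to cell $-4m$. Their later steps are not prescribed.

**II)** Each post moves straight to a target cell and waits there. In the global numbering, the targets for levels $u,v,w$ in the first, second and third zone are
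$$2u-30m,\qquad v,\qquad 2w+30m .$$
They increase strictly with the zone and, within a zone, with the level. After $s$ ticks a post with initial cell $c$ and target $c'$ is at the median of $c-s$, $c'$, $c+s$. So posts keep their order, and posts with different targets do not meet.

**III)** The posts of the outer zones stay. For $s=1,\dots,60m$ the posts of the second zone all move $s$ cells left and back, and then $s$ cells right and back. After that they stay too.

These walks are realizable, and they use $O(m^2)$ cells and $O(m^2)$ ticks. We obtain a **memory configuration** over $\mathcal M$ of some even depth $d_m=\Theta(m^2)$. Neither the depth nor the starting cells depend on the stored bits.

A **probe** is either a single post or a **triple** $(P,N,Q)$ consisting of a left post, a runner and a right post of one block. In phase I the runner of a triple vanishes together with the post which it meets first. The **value** of a probe is the level of its remaining post.

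The **bit triple** $(r,j)$ of a block consists of $N_j$ and the posts in cells $2j-2m-2r$ and $2j+2m+r$. The runner first reaches this right post in the second half of round $r$. By then it has reached the left post iff $b(r,j)=1$. So in block $a$ this triple has value $2a+b(r,j)$.

For instance, let $m=2$. In round 1 the runner $N_1$ goes from cell 2 to cell $-3$ or $-4$, according to $b(1,1)$, and then to cell 7. In round 2 it goes to $-5$ or $-6$, and then to 8. The two bits are read by the posts in cells $-4,7$ and $-6,8$, respectively.

We write a stimulus as the list of its walls in angle brackets. Probes $X,Y,Z$ from the three zones give an alternating list which begins and ends with an ascent, hence a stimulus $\langle X,Y,Z\rangle$. After phase I three posts $U,V,W$ remain, of levels $u,v,w$ say. After phase II the distances from $V$ to $U$ and to $W$ are $30m+v-2u$ and $30m+2w-v$, both between 1 and $60m$. So $V$ meets $U$ first iff $v\le u+w$. In that case the ascent $W$ survives to the right of the output, which is then 0. Otherwise $U$ survives to its left. Therefore
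$$\text{the output on }\langle X,Y,Z\rangle\text{ is 1}\iff \mathrm{val}\,Y>\mathrm{val}\,X+\mathrm{val}\,Z. \tag{2}$$

It remains to dispense with LEFT and RIGHT.

**Lemma 4**

*Let $d'\ge4d$, and let $\sigma=1$ if $d'$ is even and $\sigma=0$ otherwise. Stretch a stimulus $x$ to a stimulus $\tilde x$ for depth $d'$ by keeping its first bit and moving each wall from gap $q$ to gap $2q+\sigma$. For every function $f$ computed over $\mathcal M$ in depth $d$, some $\{\mathrm{AND},\mathrm{OR}\}$ configuration of depth $d'$ outputs $f(x)$ on $\tilde x$, for all $x$.*

Proof:

We replace each layer by four. Put $\eta=1$ for descents and $\eta=-1$ for ascents. Apart from the shift $\sigma$, a step from $q$ to $q+\delta$ is replaced by the path
$$2q,\quad 2q+\eta,\quad 2q+\eta+\delta,\quad 2q+\eta+2\delta,\quad 2q+2\delta .$$
The first step is made by a layer of OR nodes and the last by a layer of AND nodes. All gaps $q$ of a layer have the same parity, so the positions $2q+\eta$ are distinct and alternate in kind. The second steps can thus be chosen freely. Two paths which then share a position have opposite kinds and opposite directions $\delta$, so one of AND, OR gives both their third steps.

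If two walls do not meet in the original step, their values of $2q+s\delta$ differ by at least 4 for $s=0,1,2$, so the new paths do not meet either. If they do meet, so do the new paths. The matching is therefore preserved.

At time $4d$ the surviving walls are at positions $2q+\sigma$ with $q$ odd. Let the remaining layers be alternately all OR and all AND. The walls oscillate without meeting and end at $2q\pm1$, on the same side of the output as before. □

**Theorem 2**

*For $\mathcal F=\{\mathrm{AND},\mathrm{OR}\}$ the capacity of the triangle of depth $d$ is $\Theta(d^{3/2})$.*

Proof:

For each bit triple $Y$ in block $a$ of the second zone take the stimulus $\langle U,Y,W\rangle$, where $U,W$ are posts of levels $0$ and $2a$. By (2) the output is the stored bit. So all responses on these $(8m+1)m^2$ stimuli can be performed. Apply Lemma 4 with the largest $m$ such that $4d_m\le d$. The upper bound is Theorem 1. □

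## 5. The Cost of Loading AND/OR Triangles

The **Exponential Time Hypothesis** (ETH) states that for some $\varepsilon>0$ the problem 3-SAT with $n$ variables cannot be solved in time $O(2^{\varepsilon n})$. By the sparsification lemma (Impagliazzo, et al. 2001), it implies that 3-SAT with $n$ variables and $k$ clauses cannot be solved in time $2^{o(n+k)}$.

We shall store a truth assignment in the memory. A configuration which performs our task need not resemble the one constructed above, so we add items which force it to behave as a memory wherever it is read.

**Theorem 3**

*The loading problem for triangular architectures is NP-complete for $\{\mathrm{AND},\mathrm{OR}\}$. Under ETH it cannot be solved in time $2^{o(d^{3/2})}|T|^{O(1)}$. Both statements hold even for tasks of $O(d^{3/2})$ items whose stimuli have at most nine walls.*

Proof:

The problem is in NP, since a configuration can be guessed and evaluated. For the reduction take a formula with $n$ variables and $k$ clauses of three literals, and put $m=\lceil(2n+k)^{1/3}\rceil$. We describe a task $T=T_0\cup T_1$ for depth $d_m$ and stretch it to depth $d=4d_m$ by Lemma 4.

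*The constraint items $T_0$.* Give each literal and each clause $\omega$ its own address $(a,r,j)$, with $m\le a<2m$ and $1\le r,j\le m$. Let $X_\omega,Y_\omega,Z_\omega$ be the bit triples $(r,j)$ in block $a$ of the first zone, block $2a$ of the second and block $a$ of the third. Denote their bits by $x_\omega,y_\omega,z_\omega$.

Let $a,a'$ belong to the addresses of $\omega,\omega'$, and let $[i]$ denote a fixed post of level $i$ in the appropriate zone. By (2), the following items express the stated conditions.

| Condition | Response 0 | Response 1 |
|---|---|---|
| $x_\omega=y_{\omega'}$ | $\langle X_\omega,Y_{\omega'},[4a'-2a]\rangle$ | $\langle X_\omega,Y_{\omega'},[4a'-2a-1]\rangle$ |
| $z_\omega=y_{\omega'}$ | $\langle [4a'-2a],Y_{\omega'},Z_\omega\rangle$ | $\langle [4a'-2a-1],Y_{\omega'},Z_\omega\rangle$ |
| $x_\omega\ne z_{\omega'}$ | $\langle X_\omega,[2a+2a'+1],Z_{\omega'}\rangle$ | $\langle X_\omega,[2a+2a'+2],Z_{\omega'}\rangle$ |
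| $y_\omega\le x_\omega+z_\omega$ | $\langle X_\omega,Y_\omega,Z_\omega\rangle$ | none |

All levels occurring here lie in $[0,8m)$. For every literal $\ell$ we require $x_\ell=y_\ell=z_\ell$ and $x_\ell\ne z_{\neg\ell}$. For every clause $C=\{\ell_1,\ell_2,\ell_3\}$ we require
$$x_C=y_{\ell_1},\qquad z_C=y_{\ell_2},\qquad x_{\neg\ell_3}=y_C,\qquad y_C\le x_C+z_C .$$
These conditions have a solution iff the formula is satisfiable. Their items form $T_0$.

*The control items $T_1$.* A **direct item** consists of three posts $\langle U,V,W\rangle$, one from each zone, with the response given by (2). We include the following items.

a) The rightmost post of the first zone alone, with response 1, and the leftmost post of the third zone alone, with response 0.

The other items are included for every $\langle X,Y,Z\rangle$ in $T_0$ and all posts $U$ of $X$, $V$ of $Y$ and $W$ of $Z$. Here $v$ is the level of $V$.

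b) The direct items $\langle U,V,W\rangle$, $\langle U,V,[-8m]\rangle$ and $\langle[8m],V,W\rangle$. The last two have responses 1 and 0.

c) If $X=(P,N,Q)$ is a triple in block $a$, let $P^\circ$ be the left end post of that block and let $W'=[v-2a-1]$. We include
$$(\langle Q,V,W'\rangle,0),\qquad(\langle P^\circ,N,W'\rangle,0),\qquad(\langle P^\circ,N,Q,V,W'\rangle,1).$$

d) If $Z=(P,N,Q)$ is a triple in block $a$, let $Q^\circ$ be the right end post of that block and let $U'=[v-2a-1]$. We include
$$(\langle U',V,P\rangle,1),\qquad(\langle U',N,Q^\circ\rangle,1),\qquad(\langle U',V,P,N,Q^\circ\rangle,0).$$

*From an assignment to a configuration.* Bit triples contain no end posts, and in phase I every runner meets both end posts of its block after all the other posts. So $(P^\circ,N,Q)$ has value $2a$ and $(P,N,Q^\circ)$ has value $2a+1$. It follows that every memory configuration performs $T_1$. If the formula is satisfiable, suitable stored bits make it perform $T_0$ as well. Lemma 4 turns it into an AND/OR configuration.

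*From a configuration to an assignment.* Suppose that some configuration over $\mathcal M$ performs the task. We shall use only the kinds and the order of the walls, so stretching is immaterial.

At time $d$ all tracks are at odd positions. Append further layers which send a track at $q$ towards 0 if $|q|\ge2$ and away from 0 if $|q|=1$, until all tracks on each side coincide. From now on $\tau$ includes these layers. At most one wall survives on each side. Every stimulus of the task has one more ascent than descents, so it has exactly one survivor, an ascent. The parity of the number of walls on the left is unchanged by the new layers. Hence the response is 1 iff the survivor ends on the left.

By a) and the order of the ascents, all posts of the first zone end on the left and all posts of the third zone end on the right. Consider an item $\langle U,V,W\rangle$ in which $U,W$ are posts of these zones and $V$ is any descent. By $(*)$,
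$$\text{response }0\Rightarrow\tau(U,V)<\tau(V,W),\qquad \text{response }1\Rightarrow\tau(V,W)<\tau(U,V). \tag{3}$$

Fix $\langle X,Y,Z\rangle$ in $T_0$. We claim that each post of a triple meets its runner strictly before it meets its other neighbour in the stimulus, if it has one.

Let $Y=(P,N,Q)$, let $U$ be the last post of $X$, and let $W$ be the first post of $Z$. By (1), b) and (3),
$$\tau(P,N)\le\tau(P,[-8m])<\tau(U,P),\qquad \tau(N,Q)\le\tau([8m],Q)<\tau(Q,W),$$
where $[-8m]$ is in the third zone and $[8m]$ is in the first.

Let $X=(P,N,Q)$, and let $V$ be the first post of $Y$. The first two items of c) give
$$\tau(Q,V)<\tau(V,W'),\qquad \tau(P^\circ,N)<\tau(N,W').$$
In the third item $W'$ does not survive, so it is matched to $N$ or to $V$. If it were matched to $N$, then $P^\circ$ would have to vanish before meeting $N$. This is impossible, because $N$ separates it from all other walls. So $W'$ is matched to $V$, and $Q$ must vanish before meeting $V$. Its only possible partner is $N$. Hence $\tau(N,Q)<\tau(Q,V)$. The argument for $Z$ is the mirror image and uses d). The claim follows.

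Now take a triple $(P,N,Q)$ of the stimulus and put $t=\min\{\tau(P,N),\tau(N,Q)\}$. At least one of its posts has another neighbour, so $t$ is finite by the claim. By (1) and the claim, neither $N$ nor a post attaining $t$ meets any wall of the stimulus of the opposite kind before time $t$. By $(*)$ these two are matched. In particular only one post attains $t$.

Define the bit of the triple to be 1 if $\tau(P,N)<\tau(N,Q)$, and 0 otherwise. This depends on the configuration but not on the item. The remaining post of a triple in block $a$ has level $2a$ plus its bit. Deleting matched pairs does not affect the other walls, so $\langle X,Y,Z\rangle$ has the same survivor as the direct item made of its three remaining posts. That item is in b). Thus (2) holds on all of $T_0$ for the bits just defined. They satisfy all our conditions, and the formula is satisfiable.

The reduction takes polynomial time, with $d=\Theta((n+k)^{2/3})$ and $|T|=O(n+k)$. A loading algorithm with the stated running time would solve 3-SAT in time $2^{o(n+k)}$. □

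## 6. The Capacity for Other Node Function Sets

We finish with all subsets of the six functions considered by Šíma. His sets fall under case (i) below.

**Corollary**

*Let $\mathcal F$ be a non-empty subset of $\{0,1,\mathrm{AND},\mathrm{OR},\mathrm{NAND},\mathrm{NOR}\}$. The first applicable case gives $\mathrm{cap}_{\mathcal F}(d)$.*

(i) *It is $\Theta(d^2)$ if $\mathcal F$ contains at least one of AND, OR and at least one of NAND, NOR.*

(ii) *It is $\Theta(d^{3/2})$ if $\mathcal F$ contains $\{\mathrm{AND},\mathrm{OR}\}$, $\{\mathrm{NAND},\mathrm{NOR}\}$, $\{\mathrm{NAND},1\}$ or $\{\mathrm{NOR},0\}$.*

(iii) *It is $\Theta(d)$ if $\mathcal F$ contains $\{\mathrm{AND},1\}$ or $\{\mathrm{OR},0\}$.*

(iv) *It is $\Theta(\log d)$ if $\mathcal F$ is $\{\mathrm{NAND},0\}$ or $\{\mathrm{NOR},1\}$.*

(v) *Otherwise it is at most 1.*

*In case (ii) the conclusions of Theorems 1 and 3 also hold.*

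Proof:

Complementing all values exchanges AND with OR, NAND with NOR, and 0 with 1. It suffices to treat one set of each dual pair.

*Signals.* For (i) and (ii) we first describe how to compute with NAND and one further function $e\in\{1,\mathrm{OR},\mathrm{AND}\}$. On the stimuli considered, all nodes will be constant except for designated ones, called signals. Arrows separate successive layers, and $\bar u$ is the negation of $u$.

If $e$ is 1 or OR, let all other nodes have value 1. We have $e(1,u)=1$ and $\mathrm{NAND}(1,u)=\bar u$. So an isolated signal can be passed, negated, to either parent, to both, or to neither. It is split into two separate copies by
$$u\to\bar u\,\bar u\to u\,1\,u\to\bar u\,1\,1\,\bar u\quad(e=1),\qquad u\to\bar u\,\bar u\to u\,\bar u\,u\to\bar u\,1\,1\,\bar u\quad(e=\mathrm{OR}).$$
For $e=\mathrm{OR}$ the sequence $u\to\bar u\,\bar u\to\bar u$ lets us choose the sign of a signal freely.

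If $e$ is AND, the value of any node can be negated at will. So constant nodes can be given either value and signals either sign. A signal is passed to a parent when the other child is 1, and is blocked when it is 0. It is split by $u\to u\,\bar u\to u\,0\,u$, after which the copies move apart.

In all three cases two signals can be brought next to each other and combined by NAND, and a signal can wait by moving to and fro. Each operation occupies a bounded region. Hence signals kept at a large enough constant distance can be processed in parallel, and the last one can be delivered to the output of any sufficiently deep triangle.

*Case (i).* Let $e$ be OR or AND. The stimuli consist of well separated data bits with constants between them. For $e=\mathrm{AND}$ each data bit has 0 on its left and 1 on its right, so that its first move is to the right.

The usual circuit of four NAND gates for XOR is planar, and three XORs exchange two neighbouring signals (see McColl 1981). So any fixed circuit can be applied to neighbouring signals in a bounded region. Arrange $k$ pairs $(x_i,z_i)$, with $z_i=0$, to the left of $k$ signals $y_j$. In $2k-1$ rounds of simultaneous exchanges of neighbours, move all pairs past all the $y_j$. When pair $i$ passes $y_j$, add $b_{ij}x_iy_j$ to $z_i$ modulo 2. Finally add up the $z_i$. This takes width and depth $O(k)$. When $x$ and $y$ are the $i$-th and $j$-th unit vectors, the output is the arbitrary bit $b_{ij}$. The upper bound holds because there are at most $6^{d(d+1)/2}$ configurations.

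*Case (ii).* Since (i) does not apply, Theorem 1 does. Complementing the odd layers identifies $\{\mathrm{NAND},\mathrm{NOR}\}$ with $\{\mathrm{AND},\mathrm{OR}\}$.

For $\{\mathrm{NAND},1\}$ repeat each stimulus bit a large constant number of times, and pad with the end bits. In the first layer put one NAND inside each group of copies and 1 elsewhere. After complementing the odd layers, passing a signal preserves it, while combining two signals gives AND in an odd layer and OR in an even one. We can choose the parity by waiting. So one layer of any configuration over $\mathcal M$ is simulated in a bounded number of layers: split every signal, carry the copies to the places of its two parents, and combine or discard them there. The result is negated iff the total depth is odd. The lower bound of Theorem 2 follows.

For Theorem 3 take the depth even. These simulations preserve the kinds and the order of the walls of the stimuli, and they load the task of a satisfiable formula. Conversely, the task contains both responses. By the proof of Theorem 1, a configuration which performs it has the same output function as a configuration over $\mathcal M$, to which the proof of Theorem 3 applies.

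*Case (iii).* Here $\{\mathrm{AND},1\}\subseteq\mathcal F\subseteq\{\mathrm{AND},0,1\}$. The output is 0 or a conjunction of inputs, so there are at most $2^{d+1}+1$ functions. For the lower bound take the stimuli with a single 0, placed at an even-numbered input. Put 1 on the parents of that input if the response is to be 1, and AND at all remaining nodes.

*Case (iv).* Let $\mathcal F=\{\mathrm{NAND},0\}$. Call a node dead if it carries the function 0, has a dead child of value 0, or has two dead children. Dead nodes are constant, and inputs are live. Suppose that the output is live. Let $I_d$ consist of the output, and let $I_{t-1}$ consist of the live children of $I_t$.

Each $I_t$ is an interval. Indeed, suppose that $I_t$ is an interval and that a dead node has both parents in it. Its value must be 1, so it has a dead child of value 0. Then one of its neighbours is dead too, and so is their common parent, a contradiction.

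Complement the odd layers. A node of $I_t$ with two live children becomes AND for odd $t$ and OR for even $t$, and one with a dead child copies its live child. The same output is therefore computed by the following configuration over $\mathcal M$. Above the inner gaps of $I_{t-1}$ put AND or OR according to the parity of $t$. Put RIGHT above the gaps to its left and LEFT above the gaps to its right.

The ends of $I_t$ move by one position in a step. So a track oscillates while it is in inner gaps, and once outside it moves outwards forever. Two walls can step towards each other only from inner gaps. Hence the only matched pairs are an ascent at $q$ and a descent at $q+2$, both in inner gaps of $I_0$, which vanish at time 1. The function is thus determined by $I_0$ and by the numbers of ascent and descent tracks ending on the left. There are $O(d^4)$ functions.

For the lower bound take stimuli $0\,x_1\,1\,0\,x_2\,1\,0\cdots$ with $\lfloor d/3\rfloor$ data bits. Choose a path from any $x_i$ to the output whose first step is to the right. Put NAND at the nodes of the path and at their children above layer 0, and put 0 elsewhere. A child off the path is either the input 1 or a NAND node with a child of value 0. So the output is $x_i$, negated if $d$ is odd. Being able to select any data bit, we can perform all responses on $\lfloor\log_2\lfloor d/3\rfloor\rfloor$ suitable stimuli.

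*Case (v).* The remaining sets are the singletons, $\{0,1\}$, $\{\mathrm{AND},0\}$ and $\{\mathrm{OR},1\}$. Each yields at most two functions. □
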